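# EXACT CLOPPER–PEARSON INTERVALS AND THE ARITHMETIC OF PAC–BAYES LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A PAC–Bayes upper bound that equals the one-sided Clopper–Pearson (CP) bound at a mixed prior can be forced to give a perfect predictor a certificate tending to one. We ask whether this also happens for the usual equal-tailed CP interval. The answer depends on the arithmetic of the confidence level. The interval leaves part of its failure probability unused, and this slack can pay for a PAC–Bayes bound. For almost every level, it supports Kullback–Leibler (KL) learning with an $O(\log N)$ penalty at all large sample sizes $N$. For every level, including 95%, it does so for all but $O(T^{5/6+\varepsilon})$ of the sizes $N\le T$. On a dense $G_\delta$ set of levels, however, the obstruction returns at infinitely many sizes. For almost every level, we also prove that the minimum coverage of the CP interval exceeds its nominal value by $N^{-3/2+o(1)}$ along sample sizes of density one. This gives the minimax width for finite libraries, with its leading constant. Under a fixed full-support law and at every level, the scaled optimal width has an explicit limit distribution on at most two points. One rule attains both limits.

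## 1 INTRODUCTION

PAC–Bayes bounds certify all posteriors on one event, so a predictor may be chosen from the data that certify it (McAllester, 1999; Seeger, 2002). For a predictor fixed in advance, binomial inversion is sharper (Clopper & Pearson, 1934). Foong et al. (2021) asked for a PAC–Bayes bound that reduces to binomial inversion when the posterior equals the prior.

Anonymous (2026) showed that this requirement can prevent learning. At certain risks, the one-sided CP bound spends essentially all of its failure probability. A rule that reproduces it at a mixed prior has nothing left for other posteriors, and on a two-classifier task its bound for a perfect classifier tends to one. That work restores learning by allowing a tolerance at the prior.

The interval that Clopper and Pearson proposed has two sides, as does the PAC–Bayes-kl inequality. Can a PAC–Bayes *interval* equal the CP interval at the prior, with no tolerance, and still learn? Each tail exhausts its half of the budget near its own endpoints. The whole budget is nearly exhausted only where an upper endpoint for one count falls just below a lower endpoint for another. The question is therefore how closely two families of beta quantiles can approach each other, which is a problem about integer points near a surface.

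Our main contributions are:

- **Exact recovery with learning.** We construct a simultaneous interval that equals CP at the prior, for any hypothesis space and bounded loss (Theorem 1). Its penalty is $O(\log N)$ at almost every level for all large $N$, and at every level outside a sparse set of $N$ (Theorem 2).
- **An arithmetic obstruction.** On a dense $G_\delta$ set of levels, every exact rule fails to certify a perfect classifier at infinitely many sample sizes (Theorem 3). The exceptions in Theorem 2 therefore cannot be removed.
- **The excess coverage of the CP interval.** At typical levels and sample sizes, the minimum coverage is $1-\delta+N^{-3/2+o(1)}$ (Theorem 4).
- **Matching width limits.** For finite libraries we find the optimal leading constant under the worst law and under each full-support law (Theorems 5 and 6). One rule attains both without knowing the law.

Thus the two-sided version of the question of Foong et al. has a positive answer that preserves learning, apart from exceptions that we show to be both rare and unavoidable.

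### 1.1 Related Work

The closest work is Anonymous (2026). We adopt its setting, two-classifier task, quantile criterion and constant $\Gamma(P,K)$. Our converses use its observation that failures at the prior and at a posterior share one budget. Our clipping step adapts the floor in its Proposition 48, and our optimal rule modifies its relative-entropy confidence set (see also Van Parys et al., 2021). Its "two-sided calibration" restricts one upper endpoint from above and below, and does not concern intervals.

The conservatism of CP and the oscillation of binomial coverage are well known (Brown et al., 2001; Thulin, 2014). H. Wang (2007) computes minimum coverage at a given sample size, and W. Wang (2014) refines the CP interval by a direct analysis of its coverage. We know of no earlier result on the asymptotic order of the gap between the minimum and nominal coverage of CP.

The result for every level uses the determinant method of Bombieri & Pila (1989), for which see also Bloom & Lichtman (2023). Counting points near curves by exponential sums is classical (Huxley, 1996). Our second-moment argument is in the spirit of metric pair-correlation results (Rudnick & Sarnak, 1998).

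## 2 PRELIMINARIES AND PROBLEM SETUP

Let $Z_1,\dots,Z_N$ be i.i.d., let $\ell(h,z)\in[0,1]$ be measurable, and fix a prior $P$. Write $L(Q)$ and $\widehat L(Q)$ for the population and empirical risks of a posterior $Q$, and $L_E(Q)$ for its risk under a law $E$. We use the randomized evaluation of Foong et al. (2021) and Anonymous (2026). With independent uniform variables $V_i$,
$$K_P=\#\{i:V_i\le \mathbb E_{h\sim P}\,\ell(h,Z_i)\}\sim\mathrm{Bin}(N,L(P)).$$

Fix $\delta\in(0,1)$, and put $\alpha=\delta/2$, $\zeta=\Phi^{-1}(1-\alpha)>0$ and $n=N+1$. For real $0<a<n$, let $F_a$ be the distribution function of $\mathrm{Beta}(a,n-a)$. For integer $a$, $F_a(p)=\Pr\{\mathrm{Bin}(N,p)\ge a\}$. The quantiles $l_a=F_a^{-1}(\alpha)$ and $u_a=F_a^{-1}(1-\alpha)$ increase strictly in $a$ and satisfy $l_{n-a}=1-u_a$. The CP interval at count $k$ is
$$I_k=[l_k,u_{k+1}],\qquad l_0=0,\quad u_{N+1}=1.$$
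Its *slack* at a risk $p$, on a set $J$, and overall is
$$s_N(p)=\delta-\Pr\{p\notin I_{\mathrm{Bin}(N,p)}\},\qquad s_N(J)=\inf_{p\in J}s_N(p),\qquad s_N=s_N([0,1]).\tag{1}$$
The infimum of the coverage probability of CP is thus $1-\delta+s_N$.

A *rule* assigns to each $Q$ an interval $[\underline U(Q),\overline U(Q)]\subseteq[0,1]$, measurably in $(Z,V,Q)$. It is *exact* if two conditions hold:

1. Under every data law, with probability at least $1-\delta$, the interval contains $L(Q)$ for all $Q$ simultaneously.
2. The interval at $Q=P$ is $I_{K_P}$.

The width at $Q$ is $W(Q)=\max\{\overline U(Q)-\widehat L(Q),\ \widehat L(Q)-\underline U(Q)\}$. All exact rules have the same $W(P)$. Hoeffding's inequality, applied to the CP endpoints and conditionally to $K_P$, gives
$$W(P)\le\sqrt{\frac{\log(2/\delta)}{2N}}+\sqrt{\frac{\log(2/\tau)}{2N}}\quad\text{with probability at least }1-\tau.\tag{2}$$

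## 3 EXACT INTERVAL RECOVERY WITH POSTERIOR LEARNING

### 3.1 Spending the Slack

The PAC–Bayes-kl inequality states that, with probability at least $1-s$, every $Q$ satisfies
$$N\,\mathrm{kl}(\widehat L(Q),L(Q))\le \mathrm{KL}(Q\|P)+\log(2\sqrt N/s)\tag{3}$$
(Maurer, 2004; Germain et al., 2015, for $N<8$). Let $[\underline B(Q),\overline B(Q)]$ be the set of risks allowed by (3) at $s=s_N$. Write $I_{K_P}=[l,u]$ and $t=\mathrm{TV}(P,Q)$, and clip each endpoint:
$$\underline U(Q)=\operatorname{median}\{l-t,\underline B(Q),l+t\},\qquad \overline U(Q)=\operatorname{median}\{u-t,\overline B(Q),u+t\}.\tag{4}$$

**Theorem 1 (An exact rule that learns).** *For every $N\ge1$ and $\delta\in(0,1)$, $s_N>0$. For every hypothesis space, prior and $[0,1]$-valued loss, the rule (4) is exact. Its endpoints are within $\mathrm{TV}(P,Q)$ of the CP endpoints. On every sample and for every $Q$,*
$$W(Q)\le\max\left\{\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt N/s_N)}{2N}},\ W(P)\right\}.$$

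The one-sided analogue of $s_N$ is zero. Here it is positive, and the value of the theorem depends on how small it can be.

### 3.2 How Small Can the Slack Be?

**Theorem 2 (Polynomial slack).**

(i) *For every $\delta\in(0,1)$ and $\varepsilon>0$, there is $A<\infty$ such that*
$$\#\{N\le T:s_N<N^{-A}\}=O_{\delta,\varepsilon}(T^{5/6+\varepsilon}).$$

(ii) *For almost every $\delta$, $s_N\ge N^{-5/2}(\log N)^{-2}$ for all large $N$. For each $A>5/2$, the set of $\delta$ with $s_N<N^{-A}$ infinitely often has Hausdorff dimension at most $5/(2A)$.*

For almost every level, the penalty in Theorem 1 is therefore at most $(3+o(1))\log N$. Part (i) applies to a prescribed level such as $\delta=1/20$. The exceptional sizes do not depend on the library, prior or data law.

**Proof idea.** Small slack requires integers $a<b$ with $l_b-u_a$ positive and tiny. In terms of $m=b-a$ and $c=(a+b)/2$, the equation $u_a=l_b$ reads
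$$m^2=4\zeta^2c(1-c/n)+\text{a bounded smooth term}.$$
For each of the $O(\sqrt T)$ values of $m$, this is a perturbed hyperbola in the $(c,n)$ plane. Strict convexity alone would not suffice, because a parabola can carry $\sqrt T$ integer points. Our curves meet each parabola in boundedly many points, and the determinant method then leaves $O(T^{1/3+\varepsilon})$ points per curve (Appendices B and C). Part (ii) follows by counting the levels at which two endpoints coincide.

### 3.3 Levels at Which the Obstruction Returns

Consider the task of Anonymous (2026). There are two classifiers, $P=(1/2,1/2)$, and the loss vector is always $(0,1)$. Empirical risk minimization returns $Q=(1,0)$, which has zero risk and $\mathrm{KL}(Q\|P)=\log2$.

**Theorem 3 (An arithmetic obstruction).** *There is a dense $G_\delta$ set of $\delta\in(0,1)$ with the following property. For infinitely many $N$, every exact rule satisfies, on this task,*
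$$\Pr\{\overline U(Q)\ge1-e^{-N/2}\}\ge1-\delta-e^{-N^2/2}.$$

These levels resemble Liouville numbers: $\delta/2$ is extremely well approximated from below by fair-binomial tail probabilities. Every neighborhood of $0.05$ contains such levels, as well as levels at which exact rules learn for all large $N$.

## 4 TYPICAL SLACK AND OPTIMAL WIDTH

### 4.1 The Excess Coverage of the CP Interval

**Theorem 4 (Typical excess coverage).** *For almost every $\delta$, there is a set $\mathcal N_\delta\subseteq\mathbb N$ of density one along which*
$$s_N=N^{-3/2+o(1)}.$$
*Along the same set, $s_N(J)=N^{-3/2+o(1)}$ for every nonempty open interval $J\subset(0,1)$.*

**Proof idea.** At size $N$, there are of order $N^{3/2}$ levels in a compact range at which two endpoints coincide. This gives the lower bound. For the upper bound we must show that these levels rarely cluster. We estimate a variance over both $N$ and $\delta$. Its significant Fourier frequencies lie near a quadric cone that depends on the ratio of two gaps $m'/m$. Restricting to prime gaps keeps these ratios separated (Appendix D).

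### 4.2 The Worst Law

Fix a library of $M\ge2$ binary-loss predictors, a positive prior $P$ and a budget $K>0$. Observations are now loss vectors in $\{0,1\}^M$, and $\widehat D$ is their empirical law. For a rule $U$, put $W_N(U)=\sup_{\mathrm{KL}(Q\|P)\le K}W(Q)$. Let $\mathfrak R_N$ be the infimum over exact rules of the worst-law $(1-\tau)$-quantile of $W_N(U)$. Following Anonymous (2026), let
$$\Gamma(P,K)=\max\{Q\cdot v:\ \mathrm{KL}(Q\|P)\le K,\ v\in[-1,1]^M,\ P\cdot v=0\}>0.$$

With $d=2^M-1$, let $t(s)>d$ solve $e^{-t}(et/d)^d=s$, so that $t(s)\sim\log(1/s)$ as $s\to0$. We test each candidate law using the slack at its own prior risk:
$$\mathcal C=\{E:\ L_E(P)\in I_{K_P},\ \ N\,\mathrm{KL}(\widehat D\|E)\le t(s_N(L_E(P)))\}.\tag{5}$$
The rule $U^\star$ applies (4) to the infimum and supremum of $L_E(Q)$ over $E\in\mathcal C\cup\{\widehat D\}$. It does not depend on $K$, $\tau$ or the data law.

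**Theorem 5 (Minimax width).** *The rule $U^\star$ is exact for every $N$ and $\delta$. For $\delta$ as in Theorem 4 and $0<\tau<1-\delta$,*
$$\mathfrak R_N=(1+o(1))\,\Gamma(P,K)\sqrt{\frac{3\log N}{4N}}\qquad\text{along }\mathcal N_\delta,$$
*and $U^\star$ attains this value.*

### 4.3 A Fixed Law

Under a fixed law, only the slack inside the reported interval matters. For a full-support law $D$, define
$$\sigma_Q^2(D)=\min_{\beta\in\mathbb R}\operatorname{Var}_D\big((Q-\beta P)\cdot Z\big),\qquad\sigma(D)=\max_{\mathrm{KL}(Q\|P)\le K}\sigma_Q(D).$$
Thus $\sigma_Q$ is the residual standard deviation of the posterior loss after regression on the prior loss.

**Theorem 6 (A two-point limit for the optimal width).** *Fix any $\delta\in(0,1)$ and any full-support $D$. Draw $N$ uniformly from $\{T,\dots,2T-1\}$, and then draw the sample. As $T\to\infty$,*
$$\sqrt{\frac N{\log N}}\;W_N(U^\star)\ \Longrightarrow\ \sigma(D)\sqrt{1+B},\qquad B\sim\mathrm{Bernoulli}\big(\min\{1,\,2\zeta^2|1-2L_D(P)|\}\big).$$
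*For every sequence of exact rules $U$ and every $\varepsilon>0$,*
$$\Pr\{W_N(U)<(1-\varepsilon)W_N(U^\star)\}\to0.$$

**Why two values occur.** The gap $m$ that solves $u_a=l_{a+m}$ changes by about $2\zeta^2|1-2L_D(P)|$ across the reported interval. If it crosses an integer, the smallest slack there has order $N^{-1}$. Otherwise it has order $N^{-1/2}$. At 95% confidence, the optimal constant is $\sigma(D)$ when $L_D(P)=1/2$, and $\sqrt2\,\sigma(D)$ once $|L_D(P)-1/2|\ge0.066$.

## 5 DISCUSSION AND CONCLUSION

The two tails of the CP interval rarely exhaust their budgets together, and what remains is enough for posterior learning. The optimal widths reflect three scales of slack: $N^{-1/2}$ and $N^{-1}$ under a fixed law, and $N^{-3/2}$ under the worst law. Pooling the tails is essential. If the upper endpoints alone must have simultaneous coverage $1-\delta/2$, the obstruction of Anonymous (2026) applies.

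We do not decide whether $\delta=1/20$ has infinitely many exceptional sample sizes, and we do not claim that the exponents $5/6$ and $5/2$ in Theorem 2 are optimal. The sharp width constants concern fixed finite libraries. All results concern recovery with zero tolerance.

## PROOF GUIDE AND NOTATION

Appendix A proves Theorems 1, 2(ii) and 3. Appendix B describes the curve on which endpoints coincide. Appendices C, D and E are independent applications of that description. They prove Theorem 2(i), Theorem 4 and the arithmetic part of Theorem 6. Appendix F converts slack into width.

We write $e(t)=e^{2\pi it}$ and use $\lesssim$ and $\asymp$ for bounds up to constants that depend only on fixed parameters. Probabilities involving $W_N$ are taken in the completed space. Besides (3), we use the following published results.

- **(F1)** The zero set of an irreducible real polynomial of degree $d\ge2$ contains $O_{d,\varepsilon}(T^{1/d+\varepsilon})$ integer points of $[1,T]^2$ (Bombieri & Pila, 1989; Bloom & Lichtman, 2023, Theorem 1).
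- **(F2)** A conic with integer coefficients of size $T^{O(1)}$, whose quadratic part has nonsquare discriminant, contains $T^{o(1)}$ integer points of $[1,T]^2$ (Cilleruelo & Garaev, 2011, Proposition 1).
- **(F3)** If $|\phi''|\asymp\lambda$ on an interval of length $X\ge1$, then $|\sum e(\phi(j))|\lesssim X\lambda^{1/2}+\lambda^{-1/2}$, where the sum is over its integers (Graham & Kolesnik, 1991, Theorem 2.2).
- **(F4)** If $|\phi''|\ge\lambda$ on an interval, then $|\int\omega\,e(\phi)|\lesssim\lambda^{-1/2}(\|\omega\|_\infty+\|\omega'\|_1)$ there (Stein, 1993, Chapter VIII).
- **(F5)** Under every law $E$ on $\{0,1\}^M$, $\Pr\{N\,\mathrm{KL}(\widehat D\|E)\ge t(s)\}\le s$ (Agrawal, 2020, Theorem I.2).

## A SLACK AND THE FAILURE BUDGET

**Lemma 7 (Slack formula).** *Fix $p$. Let $a$ be the largest integer in $[1,N]$ with $u_a<p$, and $b$ the smallest with $l_b>p$. If either does not exist, then $s_N(p)\ge\alpha$. Otherwise $a<b$ and*
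$$s_N(p)=[F_a(p)-F_a(u_a)]+[F_b(l_b)-F_b(p)]\ \ge\ \alpha(1-\alpha)(l_b-u_a).\tag{6}$$

*Proof.* The interval $I_k$ misses $p$ exactly when $k\le a-1$ or $k\ge b$. These disjoint events have probabilities $1-F_a(p)<\alpha$ and $F_b(p)<\alpha$, and a missing index removes its event. This proves the first claim and the identity.

The beta density is log-concave, so $-\log(1-F_a)$ is convex. It vanishes at zero and equals $\log(1/\alpha)$ at $u_a\le1$. Hence $1-F_a(p)\le\alpha^{1+p-u_a}$. The first bracket is therefore at least $\alpha(1-\alpha^{p-u_a})\ge\alpha(1-\alpha)(p-u_a)$. Reflection gives $\alpha(1-\alpha)(l_b-p)$ for the second. □

**Lemma 8 (Clipping).** *Apply (4) to any intervals $[\underline B(Q),\overline B(Q)]\subseteq[0,1]$. The result at $P$ is $I_{K_P}$. If $L(P)\in I_{K_P}$ and the original interval contains $L(Q)$, so does the clipped interval. The clipped width is at most the larger of the original width and $W(P)$.*

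*Proof.* The median is monotone in its arguments, so the clipped endpoints are ordered. They lie in $[0,1]$, and equal $l,u$ when $t=0$. Both $|L(Q)-L(P)|$ and $|\widehat L(Q)-\widehat L(P)|$ are at most $t$. On the stated event, $\overline U\ge\min\{\overline B,u+t\}\ge L(Q)$. On every sample, $\overline U\le\max\{\overline B,u-t\}$ and $u-t-\widehat L(Q)\le u-\widehat L(P)$. The lower endpoint is symmetric. □

*Proof of Theorem 1.* There are finitely many pairs $(a,b)$, so Lemma 7 gives $s_N>0$. CP fails with probability at most $\delta-s_N$, and (3) fails with probability at most $s_N$. Apply a union bound, Lemma 8 and Pinsker's inequality. □

*Proof of Theorem 2(ii).* For integers $a<b$, the decreasing function $1-F_a$ meets the increasing function $F_b$ once. Their common value $\alpha_{a,b}$ does not depend on $\delta$, and lies between $1-F_a(p)$ and $F_b(p)$ for every $p$. For the pair in Lemma 7, both of these numbers belong to $[\alpha-s_N(p),\alpha)$. Hence $0<\alpha-\alpha_{a,b}\le s_N(p)$.

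Fix $\alpha_0>0$. If $\alpha_{a,b}\ge\alpha_0$, then one binomial law gives mass at least $\alpha_0$ to both $\{k<a\}$ and $\{k\ge b\}$. Chebyshev's inequality forces $b-a\le\sqrt{N/\alpha_0}$. So there are $O(N^{3/2})$ such pairs. For $s<\alpha_0$, it follows that
$$\{\delta\ge4\alpha_0:s_N<s\}\text{ is covered by }O(N^{3/2})\text{ intervals of length }2s.\tag{7}$$
Borel–Cantelli gives the first claim. The second follows because $\sum_NN^{3/2-Ad}$ converges for $d>5/(2A)$. Finally, let $\alpha_0\to0$ along a sequence. □

**Lemma 9 (Shared budget).** *For every exact rule, fixed $Q$, and law $E$ with $L_E(P)=p$,*
$$\Pr\nolimits_E\{p\in I_{K_P},\ \overline U(Q)<L_E(Q)\}\le s_N(p).$$

*Proof.* This event and $\{p\notin I_{K_P}\}$ are disjoint coverage failures. The latter has probability $\delta-s_N(p)$. □

*Proof of Theorem 3.* Let $B_N(j)=\Pr\{\mathrm{Bin}(N,1/2)\le j\}$ and
$$O_N=\bigcup_j\big(2B_N(j),\ 2B_N(j)+e^{-N^2}\big).$$
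The values $B_N(j)$ have mesh $O(N^{-1/2})$, so each $\bigcup_{N\ge N_0}O_N$ is open and dense in $(0,1)$. By Baire's theorem, the levels lying in infinitely many $O_N$ form a dense $G_\delta$ set.

Let $\delta\in O_N$, with corresponding index $j$. Since $B_N(j)<\alpha$, CP misses $1/2$ at all counts $k\le j$ and $k\ge N-j$. Thus $s_N(1/2)<e^{-N^2}$.

Let $E$ put mass $e^{-N/2}$ on $(0,1)$ and the rest on $(1,0)$. Then $L_E(P)=1/2$ and $L_E(Q)=1-e^{-N/2}$. The constant sample $(0,1)^N$ has probability $e^{-N^2/2}$ under $E$. By Lemma 9, on the fixed task,
$$\Pr\{1/2\in I_{K_P},\ \overline U(Q)<1-e^{-N/2}\}\le e^{N^2/2}s_N(1/2)\le e^{-N^2/2}.$$
Since $\Pr\{1/2\notin I_{K_P}\}\le\delta$, the result follows. □

## B THE COINCIDENCE CURVE

Asymptotic expansions of beta quantiles are classical. We need one that can be differentiated in all parameters and remains uniform when $c/n$ is small.

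**Lemma 10 (Coincidence curve).** *Fix $k\ge2$, $x_1<1$ and a compact range of $\zeta>0$. There are $c_0$ and a $C^k$ function $R(x,\eta,\zeta)$, defined for $0\le x\le x_1$ and $0\le\eta\le c_0^{-1/2}$, with the following properties. For real $n,c$ with $c_0\le c\le x_1n$, both $\partial_cl_c$ and $\partial_cu_c$ are $\asymp1/n$. The unique $m>0$ with $u_{c-m/2}=l_{c+m/2}$ satisfies*
$$m^2=4\zeta^2c(1-c/n)+R(c/n,c^{-1/2},\zeta).\tag{8}$$

*Proof.* We start with larger values of $k$ and $x_1$, which covers the finitely many derivatives lost below. Put $x=c/n$ and $\eta=c^{-1/2}$. Write the logit of a $\mathrm{Beta}(c,n-c)$ variable as $\operatorname{logit}x+\eta t$. Then $t$ has density proportional to $e^{-\Psi}$, where
$$\Psi(x,\eta,t)=n\log(1-x+xe^{\eta t})-c\eta t=t^2\int_0^1(1-r)\frac{(1-x)e^{r\eta t}}{(1-x+xe^{r\eta t})^2}\,dr.$$
The last expression is defined for $0\le x\le x_1$ and $|\eta|\le1$. It is convex in $t$ and is $\gtrsim\min\{t^2,|t|\}$. Its derivatives of order at most $k$ in $(x,\eta)$ are bounded by $C_k(1+|t|)^{k+2}e^{C_k|\eta t|}$. For small $|\eta|$, we may therefore differentiate the distribution function $k$ times under the integral.

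By the implicit function theorem, the $(1-\alpha)$-quantile $\kappa(x,\eta)$ of $t$ is $C^k$, jointly with $\zeta$. Since $\Psi(x,0,t)=(1-x)t^2/2$, we have $\kappa(x,0)=\zeta/\sqrt{1-x}$. The symmetry $\Psi(x,-\eta,-t)=\Psi(x,\eta,t)$ gives
$$\operatorname{logit}u_c=\operatorname{logit}x+\eta\kappa(x,\eta),\qquad\operatorname{logit}l_c=\operatorname{logit}x-\eta\kappa(x,-\eta).$$
So $u_c/x$ and $l_c/x$ are $C^k$ functions of $(x,\eta)$ that equal one at $\eta=0$. It follows that $\partial_cu_c$ and $\partial_cl_c$ equal $(1+O(\eta))/n$.

Now write $m=2c\eta g$ and define
$$G(\eta)=\log\frac{1-\eta g}{1+x\eta g/(1-x)}+\frac{\eta}{\sqrt{1-\eta g}}\;\kappa\Big(x(1-\eta g),\frac{\eta}{\sqrt{1-\eta g}}\Big).$$
The logits of $u_{c-m/2}$ and $l_{c+m/2}$ are $\operatorname{logit}x+G(\eta)$ and $\operatorname{logit}x+G(-\eta)$. We must therefore solve $[G(\eta)-G(-\eta)]/(2\eta)=0$. The left side is even in $\eta$, and at $\eta=0$ it equals $\zeta/\sqrt{1-x}-g/(1-x)$.

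The implicit function theorem gives a solution $g(x,\eta)$ that is even in $\eta$, with $g(x,0)=\zeta\sqrt{1-x}$. Taylor's formula yields $4g^2=4\zeta^2(1-x)+\eta^2R$. Since $m^2=4cg^2$, this is (8). Uniqueness follows from monotonicity of the quantiles. □

Define $\mu_n(a)$ by $u_a=l_{a+\mu_n(a)}$, and let
$$\gamma_n(a)=\lfloor\mu_n(a)\rfloor+1-\mu_n(a)\in(0,1].$$

**Lemma 11 (Interior geometry).** *Uniformly for $x=a/n$ in a compact subset of $(0,1)$ and $\zeta$ in a compact range,*
$$\mu_n(a)=2\zeta\sqrt{nx(1-x)}+\zeta^2(1-2x)+o(1),\qquad\mu_n'(a)=\frac{\zeta(1-2x)+o(1)}{\sqrt{nx(1-x)}}.\tag{9}$$
*For integer $a$,*
$$s_N\big((u_a,u_{a+1}]\big)\asymp N^{-1/2}\gamma_n(a).\tag{10}$$
*Put $\nu=n/T$, $y=1/(\zeta^2\nu)$ and $v=m^2/T$, and let these positive variables range over a compact set on which $vy<1$. For large $T$, the interior solutions of $\mu_n(a)=m$ are*
$$a_m=\frac n2\big(1\mp\sqrt{1-vy}\big)-\frac m2+\psi_T^{\mp}(\nu,y,v),\tag{11}$$
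*where each derivative of $\psi_T^\mp$, including the function itself, stays bounded as $T\to\infty$.*

*Proof.* Equation (9) follows from (8) and its derivative, with $c=a+m/2$.

For (10), take $p\in(u_a,u_{a+1}]$ and let $b$ be as in Lemma 7. Consecutive endpoints have spacing $\asymp1/n$, so $l_b-u_a\lesssim1/n$. On $[u_a,l_b]$, both beta densities in (6) are $\asymp\sqrt N$, by the density formula in Lemma 10. Hence $s_N(p)\asymp\sqrt N\,(l_b-u_a)$. The smallest possible $b$ is $a+\mu_n(a)+\gamma_n(a)$, and it occurs for $p$ just above $u_a$. For this $b$, $l_b-u_a\asymp\gamma_n(a)/n$.

For (11), divide (8) by $\zeta^2n$. With $\bar x=c/n$, it becomes
$$vy=4\bar x(1-\bar x)+T^{-1}y\,R\big(\bar x,(T\nu\bar x)^{-1/2},(\nu y)^{-1/2}\big).$$
The roots of the unperturbed equation are simple, and the last term is $O(1/T)$ in every fixed $C^k$ norm. The roots therefore move by $O(1/T)$ in these norms. Now use $a=n\bar x-m/2$. □

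## C EXCEPTIONAL SAMPLE SIZES AT A PRESCRIBED LEVEL

**Lemma 12 (Integer points near a non-parabolic arc).** *For each $\varepsilon>0$ there is $k\ge4$ with the following property. Let $g$ be a function on an interval $I\subseteq[-B,B]$ such that*
$$\|g\|_{C^k}\le B,\qquad g''\ge1/B,\qquad\big((g'')^{-2/3}\big)''\ge1/B.$$
*Let $0<X,Y\le BT$ and $j_0\in\mathbb R$. Then $O_{B,\varepsilon}(T^{1/3+\varepsilon})$ integer points $(j,n)\in[1,2T]^2$ satisfy*
$$\xi:=(j-j_0)/X\in I,\qquad|n/Y-g(\xi)|\le T^{-k-1}.$$

*Proof.* Choose $d\ge2$ with $\theta:=8/(3(d+3))<\varepsilon/2$, and put $k=(d+1)(d+2)/2$. We may assume that $T$ is large.

**Step 1: move the curve onto the points.** Each $j$ has at most one corresponding $n$, and distinct abscissas $\xi$ are at least $1/(BT)$ apart. Add disjoint smooth bumps of width $\asymp1/T$ and height at most $T^{-k-1}$, so that $n/Y=g(\xi)$ at every point. This changes $g$ by $O(1/T)$ in $C^k$. The hypotheses still hold with $2B$ in place of $B$.

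**Step 2: cover the points by algebraic curves.** This step is the Bombieri–Pila argument. Take $k$ points whose abscissas lie in an interval of length $\rho$, and form the determinant of the monomials $j^in^{i'}$ with $i+i'\le d$. It is an integer and is unchanged by translating $j$. It therefore equals $(XY)^{dk/3}\det(\xi^ig(\xi)^{i'})$. Taking divided differences of the rows bounds it by $O(T^{2dk/3}\rho^{k(k-1)/2})$.

The determinant thus vanishes when $\rho$ is a small multiple of $T^{-\theta}$. All points in such an interval then lie on one curve of degree at most $d$. After factoring, $O(T^\theta)$ irreducible curves cover all the points.

**Step 3: count on each curve.** A curve of degree at least three contributes $O(T^{1/3+\varepsilon/2})$ points by (F1). A line contributes at most two, by strict convexity.

Consider a conic containing five of the points. No three are collinear, so the conic is nondegenerate and is determined by them. It has an equation with integer coefficients of size $T^{O(1)}$. If the discriminant of its quadratic part is not a square, (F2) gives $T^{o(1)}$ points. If it is a nonzero square, completing the square writes the equation as $L_1L_2=r$, with independent integral affine forms and $0<|r|\le T^{O(1)}$. The divisor bound again gives $T^{o(1)}$ points.

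If the discriminant is zero, the conic is a parabola, also in the coordinates $(\xi,n/Y)$. Apart from at most one point, it consists of at most two graphs. Each graph $h$ is a quadratic polynomial, or an affine function plus or minus the square root of an affine function. In either case $|h''|^{-2/3}$ is affine. If $g-h$ had five zeros, Rolle's theorem would give three points where $g''=h''$. The strictly convex function $(g'')^{-2/3}$ would then meet an affine function three times, which is impossible. So a parabola contributes at most nine points. □

*Proof of Theorem 2(i).* By dyadic summation it suffices to count $n\in(T,2T]$. We choose a large constant $c_1$ and then a large exponent $A$. If $s_N<N^{-A}$, Lemma 7 gives integers $a<b$ with
$$0<l_b-u_a\lesssim T^{-A}.\tag{12}$$
Put $m=b-a$ and $c=(a+b)/2$. The reflection $(a,b)\mapsto(n-b,n-a)$ lets us assume $x=c/n\le1/2$.

**Bounded counts.** There are finitely many pairs with $c<c_1$. For fixed $a$,
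$$1-F_a(\lambda/n)=\sum_{i<a}\frac{\lambda^i}{i!}\,(1-\lambda/n)^{n-1-i}\prod_{r=1}^i(1-r/n)$$
is analytic in $(\lambda,1/n)$ near $1/n=0$. At $1/n=0$, its derivative in $\lambda>0$ is negative. Hence $n(l_b-u_a)$ is analytic in $1/n$ near zero. It either vanishes identically or has absolute value at least a fixed power of $1/n$ for large $n$. Both alternatives exclude (12) when $A$ and $T$ are large.

**Large counts.** Suppose $c\ge c_1$, and apply Lemma 10 with $x_1=3/4$. The increasing function $m\mapsto l_{c+m/2}-u_{c-m/2}$ has derivative $\asymp1/n$ within distance one of its zero. By (12), our integer $m$ is within $O(T^{1-A})$ of that zero. Thus $m\asymp\sqrt c\lesssim\sqrt T$, and (8) holds with error $O(T^{2-A})$.

Fix $m$ and put $q=m^2/(4\zeta^2)$. In the variable $\Theta=c/q$, equation (8) is
$$\Theta(1-x)+\frac{R(x,(q\Theta)^{-1/2},\zeta)}{4\zeta^2q}=1.$$
Its solution $\Theta_q(x)$ converges to $1/(1-x)$ as $q\to\infty$, in any fixed $C^k$ norm on $[0,3/4]$. Our point satisfies $c=q\Theta_q(x)+O(T^{2-A})$.

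Fix also a dyadic range $x\in[x_0,2x_0]$, where $1/T\le x_0\le1/4$. Use the coordinates
$$\xi=\frac{c-q\Theta_q(0)}{qx_0},\qquad\upsilon=\frac{nx_0}q.$$
With $r=x/x_0\in[1,2]$, the point lies within $O(T^{3-A})$ of the point with parameter $r$ on the arc
$$\xi(r)=r\int_0^1\Theta_q'(tx_0r)\,dt,\qquad\upsilon(r)=\frac{\Theta_q(x_0r)}r,\qquad\tfrac12\le r\le3.$$
As $q\to\infty$, these functions converge with their derivatives, uniformly in $x_0$, to $r/(1-x_0r)$ and $1/(r(1-x_0r))$. The limiting arc lies on the hyperbola
$$\upsilon=g_0(\xi)=\xi^{-1}+2x_0+x_0^2\xi,\qquad\tfrac12\le\xi\le12.$$
Here $g_0''=2\xi^{-3}$ and $(g_0'')^{-2/3}=2^{-2/3}\xi^2$.

For large $c_1$, our arc is therefore a graph satisfying the hypotheses of Lemma 12 with a fixed $B$. Apply that lemma with $j=2c$, $X=2qx_0\lesssim T$, $Y=q/x_0\asymp T$ and $A\ge k+5$. Each pair $(m,x_0)$ accounts for $O(T^{1/3+\varepsilon/2})$ values of $n$. There are $O(\sqrt T\log T)$ such pairs. □

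## D THE TYPICAL SLACK

**Proposition 13 (Near coincidences are typical).** *Fix a nonempty open interval $J\subset(0,1)$, a compact range of levels $\delta$, and $0<\varepsilon<1/2$. There is $C$ such that, integrating over this range,*
$$\int\frac1T\,\#\{T<n\le2T:\ s_N(J)>CT^{-3/2+\varepsilon}\}\,d\delta\lesssim T^{-\varepsilon/2}.$$

*Proof.* By reflection and shrinking, assume $J\subset(0,1/2)$. We use the variables and the minus branch of (11).

**Step 1: reduce to a variance.** By compactness, it suffices to treat $(\nu,y)$ in a small box. Let $\omega\ge0$ be a smooth cutoff equal to one on the box. Choose the box, the cutoff and a small interval $V$ so that $(1-\sqrt{1-vy})/2$ stays in a compact subset of $J$, for $v\in V$ and $(\nu,y)\in\operatorname{supp}\omega$. Write
$$\langle G\rangle=\frac1T\sum_n\int\omega(n/T,y)\,G\,dy.$$
For fixed $n$, the measures $dy$ and $d\delta$ are comparable.

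Let $\mathcal M$ be the set of primes $m$ with $m^2/T\in V$. By the prime number theorem, $|\mathcal M|\asymp\sqrt T/\log T$. Put $H=T^{1/2-\varepsilon}$. Take a smooth probability density $\chi$ with compact support in $(0,1)$, and define
$$\chi_H(t)=H\sum_{j\in\mathbb Z}\chi(H(t-j))=\sum_{h\in\mathbb Z}\widehat\chi(h/H)e(ht),\qquad X=\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\chi_H(a_m).$$
If $X>0$, some $a_m$ exceeds an integer $a$ by a positive amount less than $1/H$. Here $\mu_n'\asymp T^{-1/2}$ by (9), so $\gamma_n(a)\lesssim T^{-1/2}/H$. Then (10) gives $s_N(J)\lesssim T^{-3/2+\varepsilon}$. It is therefore enough to prove $\langle(X-1)^2\rangle\lesssim T^{-\varepsilon/2}$.

Since $\partial_ya_m\asymp T$, a change of variables gives $\langle(\chi_H(a_m)-1)^2\rangle\lesssim H$. The diagonal terms thus contribute $O(H/|\mathcal M|)=O(T^{-\varepsilon}\log T)$.

For the other terms, rapid decay of $\widehat\chi$ allows us to truncate the frequencies at $H_1=HT^{\varepsilon/4}$. After Poisson summation in $n$, it suffices to show
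$$\sum_{m\ne m'}\ \sum_{0<|h|,|h'|\le H_1}\ \sum_{r\in\mathbb Z}|\mathcal I|\lesssim H_1^2\,T^{\varepsilon/4}\log T,\tag{13}$$
where
$$\mathcal I=\iint\omega\,e(\phi)\,d\nu\,dy,\qquad\phi=ha_m+h'a_{m'}-rT\nu.$$
Indeed, the right side of (13) divided by $|\mathcal M|^2$ is $O(T^{-\varepsilon})$.

**Step 2: bound each integral.** Put
$$\lambda=(m'/m)^2,\qquad w=\sqrt{1-vy},\qquad\tilde w=\sqrt{1-\lambda vy},\qquad j=h+h'-2r,$$
$$f(y)=j-hw-h'\tilde w,\qquad\rho=|h+h'|+|h'|\,|\lambda-1|.$$
Since $m\ne m'$, we have $|h'|T^{-1/2}\lesssim\rho\lesssim T^{1/2}$. By (11), $\phi$ is the sum of $T\nu f(y)/2$, a constant, and a term whose derivatives are all $O(\rho)$. The function $hw+h'\tilde w$ and its derivatives are also $O(\rho)$. So every derivative of $\phi$ of order at least two is $O(T\rho)$.

Using $\lambda w^2-\tilde w^2=\lambda-1$, we compute
$$f'=\frac v2\Big(\frac hw+\frac{\lambda h'}{\tilde w}\Big),\qquad\frac4{v^2}f''-\frac2{vw^2}f'=\frac{\lambda h'(\lambda-1)}{w^2\tilde w^3}.$$
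The second identity bounds $|h'||\lambda-1|$ by a multiple of $|f'|+|f''|$, and the first then bounds $|h+h'|$. Hence $|\phi_y|+|\phi_{yy}|\asymp T\rho$.

The $y$-range splits into $O(1)$ intervals, on each of which one of these two derivatives is $\gtrsim T\rho$. Integration by parts or (F4) gives
$$|\mathcal I|\lesssim(T\rho)^{-1/2}.\tag{14}$$

**Step 3: discard nonstationary terms.** Let $\eta=T^{\varepsilon/4}\sqrt{\rho/T}$. Then $\eta=o(\rho)$ and $\rho/T=o(\eta)$, uniformly. If $|\nabla\phi|\ge Y$ on the support, each integration by parts gains a factor $O(Y^{-1}+T\rho Y^{-2})$.

When $|f|+|f'|\ge\eta$ throughout the support, we may take $Y\asymp T\eta$, and the gain is $O(T^{-\varepsilon/4})$. When $|r|>T$, we may take $Y\asymp T|r|$. Repeating the integration sufficiently often makes the total of all these terms $O(1)$.

**Step 4: count the remaining terms.** Each remaining term has a point $y$ at which
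$$h\tilde w+\lambda h'w=O(\eta),\qquad j=hw+h'\tilde w+O(\eta).\tag{15}$$
The first relation gives $|h+h'|\lesssim|h'||\lambda-1|+\eta$. Therefore $\rho\asymp|h'||\lambda-1|$, $j=O(\rho)$, and $|h|+|r|\lesssim|h'|$.

The following identity eliminates $y$:
$$(hw+h'\tilde w)^2-\frac{(h\tilde w+\lambda h'w)^2}\lambda=(\lambda-1)\Big(\frac{h^2}\lambda-h'^2\Big)=:\Xi(\lambda).$$
By (15), $\Xi(\lambda)=j^2+O(\rho\eta)$. Since $w^2-\tilde w^2=(\lambda-1)vy$, (15) also gives
$$|\Xi'(\lambda)|=\Big|\frac{h^2}{\lambda^2}-h'^2\Big|=h'^2\,\frac{|w^2-\tilde w^2|}{\tilde w^2}+O(|h'|\eta)\asymp|h'|\rho.$$

Fix $(h,h',r)$ and a dyadic range of $\rho$. The function $\Xi$ is concave, so these two estimates confine $\lambda$ to two intervals of length $O(\eta/|h'|)$.

Different ordered pairs of distinct primes have different ratios. The corresponding values of $\lambda$ are thus separated by $\gtrsim1/T$. The number of pairs $(m,m')$ is therefore $O(1+T\eta/|h'|)$. The second term dominates, because $T\eta/|h'|\gtrsim(\sqrt T/|h'|)^{1/2}\ge1$.

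By (14), these pairs contribute $O(T^{\varepsilon/4}/|h'|)$ in total. For each $h'$, there are $O(h'^2)$ choices of $(h,r)$ and $O(\log T)$ dyadic ranges. Summing over $0<|h'|\le H_1$ proves (13). □

*Proof of Theorem 4.* Sum Proposition 13 over $T=2^i$. For almost every $\delta$, the proportions in the integrand tend to zero. Hence $s_N(J)\le N^{-3/2+2\varepsilon}$ outside a set of density zero.

By (7), the levels in a compact range with $s_N<N^{-3/2-\varepsilon}$ have measure $O(N^{-\varepsilon})$. The same summation gives $s_N\ge N^{-3/2-\varepsilon}$ outside a set of density zero, for almost every $\delta$.

Take countably many compact ranges, rational $\varepsilon$, and intervals $J$ with rational endpoints. Given countably many sets of density one, a diagonal choice gives a set of density one that is contained in each, up to finitely many elements. This is $\mathcal N_\delta$. □

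## E SLACK INSIDE THE REPORTED INTERVAL

**Proposition 14 (Two local scales).** *Fix $\delta,p_0\in(0,1)$. Let $n$ be uniform on the integers of $(T,2T]$, let $K_P\sim\mathrm{Bin}(N,p_0)$, and put $\Lambda=\log(1/s_N(I_{K_P}))$. There are events $\mathcal X$ such that, as $T\to\infty$,*
$$\Lambda=\tfrac12(1+\mathbf 1_{\mathcal X})\log N+O_{\Pr}(1),\qquad\Pr(\mathcal X)\to\min\{1,2\zeta^2|1-2p_0|\}.$$

*Proof.* Discarding an event of arbitrarily small probability, assume $|K_P-np_0|\le C\sqrt T$. Let $\mathcal A$ be the set of integers $a$ with $(u_a,u_{a+1}]\subseteq I_{K_P}$. Equivalently, $a\le K_P\le a+\mu_n(a)$. This is a block of $(2\zeta+o(1))\sqrt{np_0(1-p_0)}$ consecutive integers. Its cells and one neighboring cell cover $I_{K_P}$. Let $\mathcal X$ be the event that $\lfloor\mu_n\rfloor$ is not constant on $\mathcal A$.

**The probability of a crossing.** By (9), the values of $\mu_n$ on $\mathcal A$ move in steps $O(T^{-1/2})$. Up to $o(1)$, they fill the interval with endpoints $\mu_n(K_P)$ and $\mu_n(K_P)-2\zeta^2(1-2p_0)$.

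For $\theta\ne0$, the sequence $\theta\sqrt n$ is equidistributed modulo one. So $\mu_n(np_0)$ is asymptotically uniform modulo one, by (9). Conditionally on $n$, the difference $\mu_n(K_P)-\mu_n(np_0)$ converges to a fixed, possibly degenerate, normal law. Hence $\mu_n(K_P)$ is also asymptotically uniform modulo one. This gives the limit of $\Pr(\mathcal X)$.

With probability at least $1-4\eta-o(1)$, both endpoints are farther than $\eta$ from the integers. In that case, off $\mathcal X$, every relevant cell has $\gamma_n(a)\ge\eta/2$. By (10), $\Lambda=\frac12\log N+O_{\Pr}(1)$ off $\mathcal X$.

On $\mathcal X$, two adjacent values of $\mu_n$ have different integer parts. The smaller one has $\gamma_n(a)\lesssim T^{-1/2}$, so $\Lambda\ge\log N-O(1)$.

**Crossings are rarely much closer.** It remains to bound $\Lambda$ from above on $\mathcal X$, and we may assume $p_0\ne1/2$. Fix a large $H$. Suppose that an integer $a=np_0+O(\sqrt T)$ has $\gamma_n(a)\le T^{-1/2}/H$, and put $m=\lfloor\mu_n(a)\rfloor+1$. Since $|\mu_n'|\asymp T^{-1/2}$, the nearby root $a_m=a_m(n)$ in (11) is within $O(1/H)$ of an integer.

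There are $O(\sqrt T)$ possible values of $m$. Each confines $n$ to an interval of length $O(\sqrt T)$, because $m=2\zeta\sqrt{np_0(1-p_0)}+O(1)$. The nonlinear main term of $a_m(n)$ is $\mp\frac12\sqrt{n^2-nm^2/\zeta^2}$, and the remainder has second derivative $O(T^{-2})$. Thus $|a_m''(n)|\asymp1/T$.

Majorize the set of near-integers by a Fejér kernel and apply (F3). For each $m$, the number of such $n$ is at most a constant times
$$\frac1H\sum_{0\le h\le H}\Big|\sum_ne(ha_m(n))\Big|\lesssim\frac{\sqrt T}H+\frac1H\sum_{1\le h\le H}\Big(\sqrt h+\sqrt{T/h}\Big)\lesssim\sqrt{T/H}+\sqrt H.$$
Their total proportion is $O(H^{-1/2})+o(1)$. For all other $n$, (10) gives $\Lambda\le\log N+\log H+O(1)$. Since $H$ is arbitrary, the claim follows. □

## F FROM SLACK TO WIDTH

**Lemma 15 (Small slack forces width).** *Fix $Q\ne P$, a compact set of full-support laws, $C<\infty$ and $0<\theta'<\theta$. Consider $D$ in this set and $p$ such that $|p-L_D(P)|\le C/\sqrt N$ and $s_N(p)\le N^{-\theta}$. Uniformly over these $D,p$ and over exact rules,*
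$$\Pr\nolimits_D\Big\{p\in I_{K_P},\ \ W(Q)<\sigma_Q(D)\sqrt{2\theta'\log N/N}\Big\}\to0.$$

*Proof.* Full support and $Q\ne P$ give $\sigma_Q(D)>0$. Let $\beta$ attain its defining minimum, and put $r=\mathbb E_DZ$ and
$$h(z)=\frac{(Q-\beta P)\cdot(z-r)}{\sigma_Q(D)},\qquad g(z)=\frac{P\cdot(z-r)}{\operatorname{Var}_D(P\cdot Z)}.$$
These functions are centered, orthogonal under $D$ and uniformly bounded, with $\mathbb E_Dh^2=1$.

Choose $\theta'<\theta_1<\theta_2<\theta$ and let $\rho=\sqrt{2\theta_1\log N/N}$. For large $N$,
$$E(z)=D(z)\,[1+\rho h(z)+(p-L_D(P))g(z)]$$
is a probability law. It satisfies $L_E(P)=p$ and $L_E(Q)=L_D(Q)+\rho\sigma_Q(D)+O(N^{-1/2})$.

Under $D$, the log-likelihood ratio $\sum_i\log(D(Z_i)/E(Z_i))$ has mean $(\theta_1+o(1))\log N$ and variance $O(\log N)$. It exceeds $\theta_2\log N$ with probability $O(1/\log N)$. The variables $V_i$ have the same law in both experiments. Lemma 9 therefore gives
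$$\Pr\nolimits_D\{p\in I_{K_P},\ \overline U(Q)<L_E(Q)\}\le N^{\theta_2-\theta}+O(1/\log N).$$
Finally, $\widehat L(Q)=L_D(Q)+O_{\Pr}(N^{-1/2})$ uniformly. □

*Proof of Theorem 5.* Let the true law have prior risk $p$. By (1) and (F5), it falls outside $\mathcal C$ with probability at most $(\delta-s_N(p))+s_N(p)=\delta$. Lemma 8 shows that $U^\star$ is exact. The rule is measurable because it is continuous in $Q$ and depends on the data through $(\widehat D,K_P)$, which takes finitely many values.

For $E\in\mathcal C$ and every $\beta$,
$$|L_E(Q)-\widehat L(Q)|\le\big|(\mathbb E_E-\mathbb E_{\widehat D})[(Q-\beta P)\cdot Z]\big|+|\beta|\,W(P).\tag{16}$$
By linear programming duality, each $Q$ in the KL ball has $\min_\beta\|Q-\beta P\|_1\le\Gamma(P,K)\le1$. A minimizer satisfies $|1-\beta|\le1$. The function $(Q-\beta P)\cdot z$ has range of length $\|Q-\beta P\|_1$. Pinsker's inequality and Lemma 8 now give
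$$W_N(U^\star)\le\Gamma(P,K)\sqrt{t(s_N)/(2N)}+2W(P).$$
Theorem 4 and (2) prove the upper bound.

For the lower bound, let $(Q,v)$ attain $\Gamma(P,K)$ and fix a small $\varepsilon>0$. For $|p-1/2|\le\varepsilon/2$, let $D_p$ be the equal mixture of the two product-Bernoulli laws with mean vectors $p\mathbf 1\pm(1/2-\varepsilon)v$. These laws form a compact full-support family with $L_{D_p}(P)=p$. The variance between the two components gives $\sigma_Q(D_p)\ge(1/2-\varepsilon)\Gamma(P,K)$.

For large $N\in\mathcal N_\delta$, Theorem 4 supplies such a $p$ with $s_N(p)\le N^{-3/2+\varepsilon}$. Under $D_p$, the interval $I_{K_P}$ contains $p$ with probability at least $1-\delta$. By Lemma 15, every exact rule has
$$W_N(U)\ge(\tfrac12-\varepsilon)\,\Gamma(P,K)\sqrt{(3-4\varepsilon)\log N/N}$$
with probability at least $1-\delta-o(1)>\tau$. The same lower bound thus holds for the $(1-\tau)$-quantile. Let $\varepsilon\to0$. □

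*Proof of Theorem 6.* Use $\Lambda$ and $\mathcal X$ from Proposition 14, with $p_0=L_D(P)$.

**Upper bound.** Every $E\in\mathcal C$ has $\mathrm{KL}(\widehat D\|E)\le(1+o_{\Pr}(1))\Lambda/N$. Hence $\widehat D$ and all these laws converge to $D$ in probability. Uniformly over $\mathcal C$, Taylor's formula gives
$$2\,\mathrm{KL}(\widehat D\|E)=(1+o_{\Pr}(1))\sum_z\frac{(E(z)-\widehat D(z))^2}{D(z)}.$$
In (16), choose the regression coefficient $\beta$, which is bounded uniformly in $Q$. Center the function under $D$ and apply Cauchy–Schwarz. Since $W(P)=O_{\Pr}(N^{-1/2})$, Lemma 8 yields
$$W_N(U^\star)\le(\sigma(D)+o_{\Pr}(1))\sqrt{2\Lambda/N}.\tag{17}$$

**Lower bound.** Fix $Q$ attaining $\sigma(D)$, and fix $0<\theta'<\theta$. Restrict to counts $k$ with $|k-Np_0|\le C\sqrt N$. Their intervals have length $\asymp N^{-1/2}$ and lie within $O(N^{-1/2})$ of $p_0$. Whenever $s_N(I_k)<N^{-\theta}$, choose a point $p\in I_k$ with $s_N(p)<N^{-\theta}$.

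Divide this neighborhood of $p_0$ into $O(1)$ cells, each shorter than every $I_k$. Keep only the leftmost and rightmost chosen points in each cell. An interval $I_k$ containing a chosen point extends past one end of that point's cell, so it contains a retained point. Apply Lemma 15 to the $O(1)$ retained points and then let $C\to\infty$. For every sequence of exact rules,
$$\Pr\Big\{\Lambda>\theta\log N,\ \ W_N(U)<\sigma(D)\sqrt{2\theta'\log N/N}\Big\}\to0.$$

Take $\theta',\theta$ just below $1/2$, and then just below $1$. Proposition 14 gives
$$W_N(U)\ge(\sigma(D)-o_{\Pr}(1))\sqrt{(1+\mathbf 1_{\mathcal X})\log N/N}.$$
This applies to $U^\star$ as well, and it matches (17). Both claims follow from the limit of $\Pr(\mathcal X)$. □
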